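# WHEN ROBUSTNESS REQUIRES DEPTH: EXACT PHASE TRANSITIONS FOR GNNS ON BLOCK MODELS UNDER SPECTRAL ATTACKS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Stability bounds for graph convolutional networks (GCNs) under attack deteriorate with depth, but they do not determine which error is attainable or which depth attains it. We answer both questions for attacks that move the normalized adjacency by at most $\varepsilon$ in spectral norm. The setting is squared loss on a balanced $q$-class contextual block model with $N$ nodes, degree much larger than $\log N$, and a growing number $n=o(N)$ of training nodes drawn after the attack. Let $\lambda$ be the community eigenvalue and $r$ the feature–label correlation. We assume isotropic features and a compatibility condition. The latter holds for publicly revealed labels at every homophily level, and for all features when $|\lambda|\le1/(3q-1)$.

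For $r^2<1/2$ there are three phases. Below $\varepsilon_c=|\lambda|r\sqrt{1-r^2}$, linear GCNs of constant depth approach the risk $t_*=\frac12(1-\sqrt{1-4\varepsilon^2/\lambda^2})$. Between $\varepsilon_c$ and $|\lambda|/2$, no local learner of depth $o(\log(N/n))$ improves on ignoring the graph, whatever its width or optimizer, yet depth $O(\log(N/n))$ still attains $t_*$. If $n$ grows slowly enough, $t_*$ is optimal among all algorithms in both phases, and above $|\lambda|/2$ no algorithm benefits from a homophilic graph.

## 1 INTRODUCTION

Depth is usually treated as a liability in adversarial graph learning, because every layer reapplies the perturbed filter. Anonymous (2027) formalize this concern for vanilla and residual GCNs trained with Adam. For a threat set defined by the spectral norm of the filter, they derive a stability bound with a depth scale of order $\log\log n$, and relate that scale to homophily in a seven-community block model. As they note, the scale describes an upper bound and does not say when predictions fail.

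This paper keeps their threat set and studies the prediction error itself. In the regime we consider, one graph convolution classifies the clean graph almost perfectly. Once the attack passes an explicit threshold, every shallow local network loses all benefit from the graph. The communities are still present, but the attack has separated them from the features that a shallow network needs in order to find them. When the features are weak, a deep network can still recover them.

We address three questions. **(Q1) Attainable Risk.** What is the least error under a given budget? **(Q2) Necessary Depth.** When does attaining it require depth, and can width or residual connections substitute? **(Q3) Homophily and Features.** How do they determine the transitions?

**Contributions.** Under the assumptions of Section 3.3, we prove the following.

- **Exact Shallow Risk.** We compute the optimal risk of all local learners of depth $o(\log(N/n))$ at every budget other than $\varepsilon_c$. For $r^2<1/2$ it jumps from $r^2$ to $1-r^2$ at $\varepsilon_c$.
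- **A Depth Separation Caused by the Attack.** For $r^2<1/2$ and $\varepsilon_c<\varepsilon<|\lambda|/2$, depth $\Theta(\log(N/n))$ is necessary and sufficient for a local learner to benefit from the graph.
- **A Barrier at Every Depth.** With finitely many feature values, networks that receive neither node identifiers nor training labels as inputs cannot beat the shallow risk, at any depth and with any weights.
- **Optimality Among All Algorithms.** For slowly growing $n$, we prove matching information-theoretic bounds below $|\lambda|/2$, and above it when $\lambda>0$.

## 2 Related Work

**Robust generalization.** Stability analyses (Verma & Zhang, 2019; Anonymous, 2027) and PAC-Bayesian bounds (Sun & Lin, 2024; Liang et al., 2026) control the gap between training and test loss. They do not identify the least attainable loss. Gosch et al. (2023) use the Bayes classifier of a contextual block model to assess edge attacks on a single node. Robust community detection (Ding et al., 2021; Hopkins et al., 2026) treats edge corruptions without restricting depth.

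**Depth and locality.** Local algorithms need side information to break the symmetry between communities (Kanade et al., 2016). Given such information, they are optimal in several regimes (Mossel & Xu, 2016). For a message-passing classifier on the clean sparse model, Baranwal (2026) shows that a depth independent of the graph size suffices. These are the closest results to ours. We determine the exact budget at which an adversary can neutralize side information without altering it.

**Expressivity and spectral perturbation.** Color refinement limits message passing (Xu et al., 2019; Morris et al., 2019), and Grebík & Rocha (2022) develop its graphon analogue. Jin et al. (2023) illustrate an attack that makes two nodes indistinguishable after aggregation. Our upper bounds adapt the noisy power method (Hardt & Price, 2014) and the reflection argument of Davis & Kahan (1970). The exploration argument follows a standard technique from property testing (Goldreich & Ron, 2002).

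## 3 Preliminaries

### 3.1 Model Formulation

Encode the $q\ge2$ classes as the vertices of a regular simplex in $\mathbb R^{q-1}$, with $\langle Y,Y'\rangle=q\mathbf 1\{Y=Y'\}-1$. The feature–label pairs $(X_i,Y_i)$, $i\le N$, are i.i.d. with uniform labels. Thus $\mathbb EY=0$ and $\mathbb EYY^\top=I$. Given these pairs, the edges of $A$ appear independently with probabilities $d\,\kappa_0(Y_i,Y_j)/N$, where

$$\kappa_0(Y,Y')=1+\lambda\langle Y,Y'\rangle,\qquad \lambda=\frac{qh-1}{q-1}.$$

Here $h$ is the edge homophily. The law of $(X,Y)$ and the value of $h$ are fixed and known as $N\to\infty$. Write

$$m=\mathbb E[Y\mid X],\qquad u=Y-m,\qquad \Sigma=\mathbb E[uu^\top\mid X].$$

Primes on node variables denote an independent copy. We use $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the operator norm.

### 3.2 Adversarial Risk and Local Learners

Let $g(A)=\tilde D^{-1/2}(A+I)\tilde D^{-1/2}$, where $\tilde D$ is the degree matrix of $A+I$. The threat set is

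$$\Delta_\varepsilon(A)=\{A'\text{ simple, undirected and unweighted}:\ \|g(A')-g(A)\|\le\varepsilon\}.$$

The adversary sees the graph, features and labels, and chooses one $A'$. Then $n$ training nodes are drawn independently and uniformly. A learner receives $A'$, the features and the training labels, and outputs predictions $\hat Y_i$. Define

$$\mathrm{Loss}=\frac1{N(q-1)}\sum_i|\hat Y_i-Y_i|^2,\qquad \mathrm{Risk}=\mathbb E\max_{A'\in\Delta_\varepsilon(A)}\mathbb E_{\rm train}[\mathrm{Loss}].$$

The inner expectation covers the training nodes and the learner's randomness. The loss is a normalized Brier score, and the zero predictor has risk $1$.

**Definition 1 (Local Learner).** The *$K$-view* of a node consists of the identifiers, features and incident edges of all nodes within distance $K$ in $A'$. A learner is *$K$-local* if $\hat Y_i$ is a possibly randomized function of the training labels and the $K$-views of $i$ and of all training nodes.

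This covers every network with receptive radius $K$ trained on its supervised loss by any optimizer. It allows arbitrary width, attention, residual connections, random features, and training labels as inputs.

### 3.3 Assumptions and Regularity Conditions

**Assumption 1 (Degree and Sample Size).** $0<h<1$, $\lambda\ne0$, $d/\log N\to\infty$, $d\le N/(3q)$, and $1\le n=o(N)$.

**Assumption 2 (Isotropic Features).** $\mathbb E[mm^\top]=r^2I$ for some $0<r<1$.

Isotropy is automatic for two classes and for feature laws symmetric under class permutations.

**Assumption 3 (Compatibility).** Almost surely, (a) $1+\lambda(\langle m,m'\rangle+\langle u,u'\rangle)\ge0$, and (b) $|\lambda|(\|\Sigma\|+|m|^2)\le1$ whenever $\Sigma\ne0$.

Appendix A verifies Assumption 3 in three cases:

1. Arbitrary features, including Gaussian mixtures, when $|\lambda|\le1/(3q-1)$.
2. Any $h$, when $\operatorname{ess\,sup}|m|$ is small enough in terms of $h$ and $q$.
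3. Any $h$, for *seed features*, where $X$ equals $Y$ with probability $r^2$ and is blank otherwise. Unlike the training nodes, seeds are visible to the adversary.

## 4 Robust Risk of Shallow and Deep Networks

Set $\tau=\varepsilon/|\lambda|$ and

$$t_0=1-r^2,\qquad \varepsilon_c=|\lambda|\,r\sqrt{1-r^2},\qquad t_*=\frac{1-\sqrt{1-4\tau^2}}2\quad(\tau<1/2).$$

The best predictor that ignores the graph is $m$, with risk $t_0$. The optimal shallow risk will be

$$R_{\rm sh}(\varepsilon)=\begin{cases}t_*,&\varepsilon<\varepsilon_c,\\ t_0,&\varepsilon>\varepsilon_c.\end{cases}$$

A *linear readout* means least squares over linear maps whose output coordinates are clipped to $[-\sqrt q,\sqrt q]$. Upper bounds are proved in Appendix B and lower bounds in Appendix C.

### 4.1 The Exact Risk of Shallow Networks

**Theorem 1 (Constant Depth Below the Threshold).** *Suppose Assumptions 1–2 hold, $\varepsilon<\varepsilon_c$, and $n\to\infty$. Fix $K\ge1$. Let $H$ have rows $(1,m(X_i))$, and fit a linear readout to $[H,g(A')H,\dots,g(A')^KH]$. This $K$-local learner has $\limsup\mathrm{Risk}\le t_K$, where*

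$$t_{k+1}=\frac{\tau^2}{1-t_k},\qquad 0\le t_K-t_*\le\frac1{r^2-t_*}\Big(\frac{t_*}{1-t_*}\Big)^K.$$

At $\varepsilon=0$, one layer therefore has vanishing risk. The next theorem shows that no shallow architecture improves on the limit $t_*$, and that all of them fail at the same budget.

**Theorem 2 (Lower Bound for Local Learners).** *Suppose Assumptions 1–3 hold and $\varepsilon\ne\varepsilon_c$. Every sequence of $K$-local learners with $K=o(\log(N/n))$ has*

$$\liminf\mathrm{Risk}\ge R_{\rm sh}(\varepsilon).$$

*If $\varepsilon>\varepsilon_c$, this holds for all $K\le c\log(N/n)$, where $c>0$ does not depend on $N$, $n$ or $d$.*

**Remark 1 (The Attack).** Expand $\kappa_0=1+\lambda\langle m+u,m'+u'\rangle$ and delete the two cross terms. This costs exactly $\varepsilon_c$ in operator norm. The distribution of a node's neighboring features then depends only on its own feature. The term $\lambda\langle u,u'\rangle$ still carries the communities, but it is invisible in a tree-like neighborhood.

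**Remark 2 (Keeping the Original Edges).** The attack behind Theorem 2 replaces $A$ by a bounded-degree graph. For $\varepsilon>\varepsilon_c$, a variant edits $A$ instead, with at most $\sqrt{2(q-1)}\,\varepsilon_c\cdot dN/2$ edge flips in expectation. For weak features this is a small fraction of the edges. It gives the lower bound $t_0$ whenever $8(K+3)\log(3qd)\le\log(N/n)$.

### 4.2 Vanilla and Residual GCNs at Arbitrary Depth

Call a network *anonymous* if each node starts from its feature and degree, and each layer applies a common function to the node's state, the multiset of its neighbors' states, and the multiset of all states. This includes vanilla and residual GCNs, GCNII, attention networks and normalization layers.

**Theorem 3 (Depth Alone Does Not Suffice).** *Suppose Assumptions 1–3 hold, $X$ takes finitely many values, and $\varepsilon\ne\varepsilon_c$. Then, in probability,*

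$$\max_{A'\in\Delta_\varepsilon(A)}\ \inf_f\ \mathrm{Loss}(f(A',X))\longrightarrow R_{\rm sh}(\varepsilon).$$

*The infimum ranges over anonymous networks of all depths, widths and weights.*

The weights here may be chosen after the attack, with knowledge of every label. The lower bound therefore also applies to adversarial training, to test-time attacks, and to risks that give each target node its own attack.

### 4.3 Recovery at Logarithmic Depth

The adversary cannot separate the communities from inputs that it has not seen. The training labels are such inputs, but they must be propagated far enough.

**Theorem 4 (Deep Label Propagation).** *Suppose Assumption 1 holds, $0<\varepsilon<|\lambda|/2$, and $n\to\infty$. Starting from $H=0$, add $(1,Y_i)$ to row $i$ for each draw $i$ in the first half of the training sample. Fit a linear readout to $g(A')^KH$ on the second half. If*

$$K\ge C\log(N/n)\quad\text{for a constant}\quad C>\frac1{2\log((1-\tau)/\tau)},$$

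*then this $K$-local learner has $\limsup\mathrm{Risk}\le t_*$.*

**Theorem 5 (Lower Bound for All Algorithms).** *Suppose Assumptions 1–3 hold, and let $n$ be fixed or tend to infinity sufficiently slowly. For every sequence of learners:*

1. *If $\varepsilon<|\lambda|/2$, then $\liminf\mathrm{Risk}\ge\min\{t_*,t_0\}$.*
2. *If $\lambda>0$ and $\varepsilon>\lambda/2$, then $\liminf\mathrm{Risk}\ge t_0$.*

### 4.4 The Role of Homophily and Feature Strength

Theorems 1, 2, 4 and 5 combine as follows.

**Corollary 1 (Phase Diagram).** *Under Assumptions 1–3, with $r^2<1/2$ and $n\to\infty$ sufficiently slowly, the optimal limiting risks are:*

| Budget | Local, depth $o(\log(N/n))$ | All algorithms | Depth needed to come within a small fixed tolerance of the optimum |
|---|---|---|---|
| $\varepsilon<\varepsilon_c$ | $t_*$ | $t_*$ | $O(1)$ |
| $\varepsilon_c<\varepsilon<\lvert\lambda\rvert/2$ | $1-r^2$ | $t_*$ | $\Theta(\log(N/n))$ |
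| $\varepsilon>\lambda/2>0$ | $1-r^2$ | $1-r^2$ | $0$ |

Homophily sets the scale $|\lambda|$ of both transitions, and feature strength sets their ratio $2r\sqrt{1-r^2}$. As $r\to0$, the phase requiring depth fills the interval $(0,|\lambda|/2)$. For $r^2\ge1/2$, the shallow and unrestricted optima agree on that interval.

A separation survives without Assumptions 2–3. Let $P_y$ be the feature law of class $y$, and put $\gamma=1-\int\min_y dP_y$. For two classes, $\gamma$ is the total variation distance.

**Corollary 2 (Separation Without Isotropy or Compatibility).** *Suppose Assumption 1 holds, $n\to\infty$, $0<\gamma<1/2$, and $\sqrt{\gamma(1-\gamma)}<\tau<1/2$. For some $c>0$, local learners of depth at most $c\log(N/n)$ have risk at least $1-\gamma-o(1)$. Depth $O(\log(N/n))$ attains risk at most $t_*+o(1)$, and $t_*<1/2<1-\gamma$.*

## 5 A Seven-Community Example

Take $q=7$ and $h=0.8$, with $5\%$ of the labels revealed as public seeds. Then $\lambda\approx0.767$, and the transitions occur at $\varepsilon_c\approx0.167$ and $\lambda/2\approx0.383$.

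At $\varepsilon=0.16$, constant depth approaches risk $0.046$. At $\varepsilon=0.20$, the best shallow risk is $0.95$, which is obtained by copying the seeds and predicting zero elsewhere. Anonymous networks do no better at any depth. Deep label propagation has risk at most $0.074$. These numbers evaluate the limiting formulas and are not measurements.

## 6 Conclusion

In the models studied here, a spectral attack can turn a one-layer problem into one that needs logarithmic depth. Width, nonlinearity and residual connections do not move the threshold $\varepsilon_c$. With weak features, deep propagation of inputs hidden from the adversary does pass it, and for slowly growing samples it attains the information-theoretic optimum.

## Limitations

The results are asymptotic and need growing clean degree. The exact formulas use Assumptions 2–3 and exclude the critical budgets. The necessary depth is determined up to constants. Optimality among all algorithms is proved only for slowly growing $n$, and heterophilic graphs with $\varepsilon>|\lambda|/2$ are not fully resolved. The upper bounds concern one attack made before the training nodes are drawn. Global preprocessing, such as eigenvector encodings, lies outside the classes of Theorems 2–3.

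## A Auxiliary Results

**Verification of Assumption 3.** Let $\pi,\pi'$ be the posterior class distributions of two nodes with classes $y,y'$. Then

$$\langle m,m'\rangle+\langle u,u'\rangle=q\big(\mathbf 1\{y=y'\}-\pi_{y'}-\pi'_y+2\langle\pi,\pi'\rangle\big)-1\in[-2q-1,\,3q-1].\tag{1}$$

Also $\|\Sigma\|+|m|^2\le\operatorname{tr}\Sigma+|m|^2=q-1$. These bounds give case 1. As $m\to0$, the expression in (a) tends uniformly to $\kappa_0>0$, and $\Sigma\to I$. Since $|\lambda|<1$, this gives case 2. For seeds, the expression in (a) equals $\kappa_0$ or $1$, and $\Sigma\ne0$ implies $m=0$ and $\Sigma=I$.

**Kernels.** Give the nodes i.i.d. *types* $a_i$, consisting of $(X_i,Y_i)$ and any auxiliary variables drawn by the adversary. For a bounded symmetric kernel $f$, let $\|f\|$ be its operator norm on $L^2$, and let $f_N=(f(a_i,a_j)/N)_{ij}$. Call such a kernel $\kappa$ *stochastic* if $\kappa\ge0$ and $\mathbb E[\kappa(a,a')\mid a]=1$. Let $\mathbb G(\kappa,D)$ have conditionally independent edges with probabilities $D\kappa(a_i,a_j)/N$. Write $e=\mathbf 1/\sqrt N$, and "whp" for "with probability $1-o(1)$".

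**Lemma 1 (Sampling).** *Whp, $\|f_N\|\le\|f\|+o(1)$. If $\kappa$ is stochastic, $d\kappa\le N$, $d/\log N\to\infty$, and $\Gamma\sim\mathbb G(\kappa,d)$, then whp $\|g(\Gamma)-\kappa_N\|=o(1)$.*

*Proof.* For fixed $\ell$, $\operatorname{tr}f_N^{2\ell}$ is a bounded V-statistic. It converges in probability to the corresponding operator trace, which is at most $\|f\|^{2\ell-2}\,\mathbb Ef^2$. Take $2\ell$-th roots and let $\ell\to\infty$.

For the second claim, Hoeffding's inequality makes all row sums of $\kappa_N$ equal to $1+o(1)$. Chernoff's inequality makes all degrees $(1+o(1))d$. Matrix Bernstein gives $\|\Gamma-d\kappa_N\|=O(\sqrt{d\log N})=o(d)$. ∎

We next realize a stochastic kernel with bounded degrees, using two published results.

- **Friedman (2008).** For fixed even $D_0\ge4$ and all large $N$, there is a simple $D_0$-regular graph $\Xi$ with $\|\Xi-D_0ee^\top\|\le3\sqrt{D_0}$.
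- **Le et al. (2017).** Suppose $\Gamma$ has independent edges of probabilities at most $\bar D/N$. The following holds with probability at least $1-1/N$. If deleting the edges at some set of at most $10N/\bar D$ vertices leaves a graph $\Gamma^\circ$ of maximum degree at most $2\bar D$, then $\|\Gamma^\circ-\mathbb E\Gamma\|=O(\sqrt{\bar D})$.

**Lemma 2 (Sparse Realization).** *Let $\kappa$ be stochastic with $\|\kappa-\kappa_0\|<\varepsilon$, and let $D$ be a sufficiently large constant. Draw $\Gamma\sim\mathbb G(\kappa,D)$. Form $\Gamma^\circ$ by deleting the edges at vertices of degree above $2\bar D$, where $\bar D=D\sup\kappa$. Fix $\Xi$ as above, with $D_0$ an even integer nearest to $D^{3/4}$. Then $A'=\Gamma^\circ\cup\Xi$ belongs to $\Delta_\varepsilon(A)$ whp.*

*Proof.* Condition on the types. Each vertex has degree above $2\bar D$ with probability at most $\exp(-\bar D/3)$, and these events have pairwise covariances $O(1/N)$. So whp at most $10N/\bar D$ of them occur. The expected number of vertices with two edges in $\Gamma\cap\Xi$ is $O(1/N)$, so this intersection is whp a matching. Therefore

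$$\|A'+I-D\kappa_N-D_0ee^\top\|=O(\sqrt D).\tag{2}$$

The degrees $\delta_i$ of $A'+I$ are at least $D_0$. Applying (2) to $e$ gives $N^{-1}\sum_i(\delta_i-D)^2=O(D_0^2)$. With $w_i=\sqrt{D/\delta_i}$,

$$\frac1N\sum_i(w_i-1)^2\le\frac1N\sum_i\frac{(\delta_i-D)^2}{DD_0}=O(D^{-1/4}).$$

By (2), $g(A')$ is within $O(\sqrt D/D_0)$ of the matrix with entries $(\kappa(a_i,a_j)+D_0/D)w_iw_j/N$. That matrix is within $O(D^{-1/8})$ of $\kappa_N$ in Frobenius norm. Lemma 1 now gives

$$\|g(A')-g(A)\|\le\|\kappa-\kappa_0\|+O(D^{-1/8})+o(1)<\varepsilon.\qquad∎$$

## B Proofs of the Upper Bounds

Clipped linear functions of $p$ fixed features have pseudo-dimension at most $p$. By uniform convergence for such classes (Anthony & Bartlett, 1999), the expected loss of the readout exceeds that of the best linear map by $O_q(\sqrt{p\log n/n})$. Empirical minimization to within $1/n$ suffices. Since the loss is bounded, it is enough to show that whp the span of the features approximates the labels.

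Let $\mathbf Y$ be the matrix of labels. By the law of large numbers, whp there is a matrix $B$ such that $F=[e,B]$ has orthonormal columns and $\|B-\mathbf Y/\sqrt N\|_F=o(1)$. Set $P=ee^\top+\lambda BB^\top$ and $G=g(A')$. By Lemma 1, whp every $A'\in\Delta_\varepsilon(A)$ satisfies

$$\|G-P\|\le|\lambda|\tau',\qquad \tau'=\tau+o(1).\tag{3}$$

### B.1 Proof of Theorem 1

Let $\Pi_k$ project onto the column span of $[H,GH,\dots,G^kH]$, and put $s_k=\|(I-\Pi_k)B\|^2$. Since $\mathbb Euu^\top=t_0I$, whp $s_0\le t_0+o(1)$.

We have $(I-\Pi_{k+1})G\Pi_k=0$ and $(I-\Pi_{k+1})e=0$. Hence (3) gives

$$\|(I-\Pi_{k+1})BB^\top\Pi_k\|\le\tau'.$$

Because $B^\top\Pi_kB\succeq(1-s_k)I$, the square of the left side is at least $s_{k+1}(1-s_k)$. Thus $s_{k+1}(1-s_k)\le\tau'^2$.

The condition $\varepsilon<\varepsilon_c$ says that $t_*<t_0<1-t_*$. Using $\tau^2=t_*(1-t_*)$, the recursion gives

$$\frac{t_{k+1}-t_*}{1-t_*-t_{k+1}}=\frac{t_*}{1-t_*}\cdot\frac{t_k-t_*}{1-t_*-t_k}.$$

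So $t_*\le t_k\le t_0$, and the stated rate follows from $1-t_*-t_0=r^2-t_*$. By induction, $s_K\le t_K+o(1)$. The best linear map has loss at most $\|(I-\Pi_K)B\|_F^2/(q-1)+o(1)\le s_K+o(1)$. ∎

### B.2 Proof of Theorem 4

**The leading eigenspace.** For $s\in[0,1]$, put $G_s=P+s(G-P)$. Since $\tau'<1/2$, Weyl's inequality shows that $q$ eigenvalues of $G_s$ have modulus at least $|\lambda|(1-\tau')$, and the rest have modulus at most $|\lambda|\tau'$. The projector $\Pi_s$ onto the first group is therefore continuous in $s$.

The reflection $R=2\Pi_s-I$ commutes with $G_s$, so $\|RP-PR\|\le2|\lambda|\tau'$. Let $\Phi=FF^\top$. Multiply on the left by $I-\Phi$, which annihilates $P$, and on the right by the pseudoinverse of $P$, which has norm $1/|\lambda|$. This yields $\|(I-\Phi)\Pi_s\Phi\|\le\tau'$. Consequently $S=F^\top\Pi_sF$ satisfies

$$S-S^2=F^\top\Pi_s(I-\Phi)\Pi_sF\preceq\tau'^2I.$$

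The least eigenvalue $\sigma$ of $S$ equals $1$ at $s=0$, is continuous, and obeys $\sigma(1-\sigma)\le\tau'^2<1/4$. Hence

$$F^\top\Pi_1F\succeq(1-t_*-o(1))I.\tag{4}$$

**Propagation finds this space.** Write $\Pi_1=UU^\top$ and $GU=U\Lambda$, with $U$ having $q$ orthonormal columns. Let $n_1=\lfloor n/2\rfloor$, and rescale $H$ by $\sqrt N/n_1$. Averaging over the training nodes, with $A'$ fixed,

$$\mathbb EH=F+o(1),\qquad \mathbb E\|U^\top(H-\mathbb EH)\|_F^2\le\frac{q^2}{n_1},\qquad \mathbb E\|H\|_F^2\le q+\frac{qN}{n_1}.$$

By (4) and Chebyshev's inequality, whp $\|(U^\top H)^{-1}\|\le2$. Since $\Pi_1G^KH=U\Lambda^KU^\top H$,

$$\big\|G^KH(U^\top H)^{-1}\Lambda^{-K}-U\big\|\le2\Big(\frac{\tau'}{1-\tau'}\Big)^K\|H\|.$$

By the choice of $C$, this tends to zero in probability, uniformly in $A'$. Some linear map of $G^KH$ therefore approximates $\sqrt N\,\Pi_1B$. By (4), its loss is at most $t_*+o(1)$. The second half of the sample is independent of $H$, so the readout bound applies. ∎

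## C Proofs of the Lower Bounds

Projecting predictions onto the label simplex cannot increase the loss, so we assume they are bounded. It suffices to give a randomized attack that lies in $\Delta_\varepsilon(A)$ whp. The case $\varepsilon=0$ is trivial.

### C.1 The Attack Kernel

Fix $0<t\le t_0$. The adversary marks each node independently with probability $1-t/t_0$. Let $Z$ consist of $X$, the mark, and the label if the node is marked. Define $m_Z,u_Z,\Sigma_Z$ by conditioning on $Z$ instead of $X$. Set

$$\bar\kappa=1+\lambda\langle m_Z,m_Z'\rangle,\qquad \kappa_t=\bar\kappa+\lambda\langle u_Z,u_Z'\rangle.$$

Note that $\bar\kappa=\mathbb E[\kappa_0\mid Z,Z']\ge\min\kappa_0>0$.

**Lemma 3.** *The Bayes risk given $Z$ is $t$. The kernel $\kappa_t$ is stochastic, is at most $3q$, and satisfies*

$$\mathbb E[\kappa_t\mid Z,Y,Z']=\bar\kappa(Z,Z'),\qquad \|\kappa_t-\kappa_0\|=|\lambda|\sqrt{t(1-t)}.\tag{5}$$

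*Proof.* We have $\mathbb Eu_Zu_Z^\top=tI$ and $\mathbb Em_Zm_Z^\top=(1-t)I$, which gives the Bayes risk. If either node is marked, then $\kappa_t=\bar\kappa>0$. Otherwise Assumption 3(a) gives $\kappa_t\ge0$. The upper bound follows from (1). The first identity and the unit row means follow from $\mathbb E[u_Z\mid Z]=0$ and $\mathbb Em_Z=0$. Finally,

$$\kappa_0-\kappa_t=\lambda\big(\langle m_Z,u_Z'\rangle+\langle u_Z,m_Z'\rangle\big).$$

The coordinates of $m_Z/\sqrt{1-t}$ and $u_Z/\sqrt t$ are jointly orthonormal. So the nonzero eigenvalues are $\pm\lambda\sqrt{t(1-t)}$, each with multiplicity $q-1$. ∎

Call $t\in(0,t_0]$ *affordable* if $\sqrt{t(1-t)}<\tau$. If $\varepsilon>\varepsilon_c$, then $t_0$ is affordable. If $\varepsilon<\varepsilon_c$, then every $t\in(0,t_*)$ is affordable. For Theorems 2 and 3 it thus suffices to prove the lower bound $t$ for each affordable $t$.

### C.2 Proof of Theorem 2

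Apply Lemma 2 to $\kappa_t$, with types $a=(Z,Y)$. Let $i$ be a uniform test node.

**Exploration.** The graph $\Xi$ is fixed and known. We explore $\Gamma$ using two operations. *Revealing* a vertex discovers it and returns its $Z$-value. *Expanding* a discovered vertex discovers its $\Gamma$-neighbors and returns their identifiers and $Z$-values.

A node's $K$-view is determined by expanding all vertices within distance $K+1$ of it in $\Gamma\cup\Xi$. The extra step determines which edges were deleted. We first do this for the training nodes, also recording their labels, and then for $i$. The prediction $\hat Y_i$ is a randomized function of the resulting transcript.

Put $b=D_0+3qD$ and $\omega=(N/n)^{1/8}\to\infty$. Counting paths shows that a ball of radius $K+2$ has expected size at most $b^{K+3}$. Take $c=1/(9\log b)$. For $K\le c\log(N/n)$ and large $N$, we have $b^{K+3}\le\omega$. By Markov's inequality, whp the exploration from $i$ uses at most $2\omega^2$ operations, and at most $L=(n+1)\omega^2$ vertices are discovered overall. Stop if either limit is exceeded.

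**One operation.** Condition on the transcript and also on the labels of all discovered vertices. The undiscovered types are then independent. Their density relative to the original type law is proportional to

$$\prod_{j\text{ expanded}}\big(1-D\kappa_t(a_j,\cdot)/N\big),$$

and therefore equals $1+O(DL/N)$. So a revealed type is within total variation $O(DL/N)$ of a fresh draw.

Now expand a vertex $v$. The probability of a new edge to an already discovered vertex is $O(DL/N)$. By (5), each undiscovered vertex independently becomes a neighbor with $Z$-value in $dz$ with probability

$$\frac DN\,\bar\kappa(Z_v,z)\,\mathbb P(Z\in dz)\,\big(1+O(DL/N)\big).$$

Dropping the last factor for all undiscovered vertices costs $O(D^2L/N)$ in total variation. Each answer is thus within $O(D^2L/N)$ of a law that depends on the transcript alone.

**Coupling.** With probability $1-O(L/N)$, node $i$ is undiscovered after the training phase. Consider a simulation that gives $i$ a fresh type and draws all later answers from the laws just described. Coupling one operation at a time, the real and simulated laws of $(Y_i,\text{transcript})$ differ in total variation by

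$$o(1)+O(\omega^2D^2L/N)=o(1)+O(D^2\omega^{-4})=o(1).\tag{6}$$

In the simulation, $Y_i$ is independent of the transcript given $Z_i$. Its expected prediction loss is therefore at least $t$, and the real one is at least $t-o(1)$. ∎

**Proof of Remark 2.** Draw $A'\sim\mathbb G(\kappa_{t_0},d)$, coupled with $A$ so that each pair differs with probability $d|\kappa_{t_0}-\kappa_0|/N$. Lemma 1 gives $A'\in\Delta_\varepsilon(A)$ whp. The eigenvalues in Lemma 3 and Cauchy–Schwarz give $\mathbb E|\kappa_{t_0}-\kappa_0|\le\sqrt{2(q-1)}\,\varepsilon_c$. Repeat the exploration with $D=d$, $b=3qd$, no deletions, and $\Xi$ empty. The hypothesis gives $d\le b^{K+3}\le\omega$, so (6) still holds. ∎

**Proof of Corollary 2.** Write $P_y=(1-\gamma)\nu+\gamma\nu_y$ with probability measures $\nu$ and $\nu_y$. Then $X$ can be generated from a seed feature of rate $\gamma$ and independent randomness. The adversary samples these seeds conditionally on $(X,Y)$ and applies the attack of Theorem 2 for the seed model. A local learner for $X$ is a randomized local learner for that model, so its risk is at least $1-\gamma-o(1)$. Theorem 4 gives the upper bound. ∎

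### C.3 Proof of Theorem 3

The upper bound follows from Appendix B.1 and the predictor $m$.

A partition is *equitable* if nodes in the same cell have equally many neighbors in every cell. If features are constant on its cells, then induction over layers shows that every anonymous network is constant on its cells. We build such a partition for an affordable $t$. Constants in $O(\cdot)$ terms involving $Q$ below do not depend on $Q$.

**Blocks.** There are finitely many types $a=(z,y)$ of probability $p_a>0$. Fix a large integer $Q$, and set $M=\lfloor N/Q\rfloor$ and $n_a=\lceil Qp_a\rceil-1$. Whp we can form $n_a$ disjoint blocks of $M$ nodes of each type $a$. Call the remaining $O(N/Q)$ nodes *hubs*.

Let $\tilde m,\tilde u$ be the conditional mean and residual given $Z$ under the law $\tilde p_a\propto n_a$. Choose a rational $\tilde\lambda$ within $1/Q$ of $(1-Q^{-1/2})\lambda$, and put

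$$\tilde\kappa=1+\tilde\lambda(\langle\tilde m,\tilde m'\rangle+\langle\tilde u,\tilde u'\rangle)=(1-Q^{-1/2})\kappa_t+Q^{-1/2}+O(1/Q).$$

For large $Q$, its values are rational and lie in $(0,3q]$. Choose an integer $T=(1+o(1))M/(4q)$ that makes every $T\tilde\kappa(a,a')$ an even integer.

**Edges.** For each unordered pair of types, choose a symmetric set $S_{aa'}\subset\mathbb Z_M\setminus\{0\}$ of size $T\tilde\kappa(a,a')$ whose nontrivial Fourier coefficients are $O(\sqrt{M\log M})$. A uniformly random union of the required number of pairs $\{s,-s\}$ works, by Hoeffding's inequality for sampling without replacement.

Identify each block with $\mathbb Z_M$. Join positions $j,j'$ in blocks of types $a,a'$, possibly the same block, when $j-j'\in S_{aa'}$. Join every hub to all other nodes.

A block node of type $a=(z,y)$ has

$$T\sum_{y'}n_{(z',y')}\tilde\kappa(a,(z',y'))=T\Big(\sum_{y'}n_{(z',y')}\Big)\big(1+\tilde\lambda\langle\tilde m_z,\tilde m_{z'}\rangle\big)$$

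block neighbors with $Z=z'$. This number does not depend on $y$. Grouping block nodes by $Z$, with each hub in its own cell, is therefore equitable. Every prediction constant on these cells has loss at least $t-O(1/Q)$.

**Budget.** By the Fourier bound, $A'+I$ is within $o(N)$ in operator norm of the matrix equal to $\tilde\kappa/(4q)$ on pairs of block nodes and to $1$ elsewhere. Its degrees are $(1+O(Q^{-1/2}))N/(4q)$ at block nodes and $N$ at hubs.

After normalization by these degrees, that matrix differs from $(\kappa_t)_N$ by $O(Q^{-1/2}/N)$ on each block pair, and by $O(1/N)$ on the other $O(N^2/Q)$ pairs. Bounding the Frobenius norm gives $\|g(A')-(\kappa_t)_N\|=O(Q^{-1/2})+o(1)$. By Lemmas 1 and 3, whp $A'\in\Delta_\varepsilon(A)$ for large $Q$. Let $N\to\infty$ and then $Q\to\infty$. ∎

### C.4 Proof of Theorem 5

**Decoy labelings.** Fix $n$, $t\le t_0$ and an integer $k$. The adversary draws one uniform index $J\in\{1,\dots,k\}$ and sets $Y_i^{(J)}=Y_i$ at every node. It draws the other $Y_i^{(l)}$ independently from the law of $Y$ given $Z_i$. The types $a_i=(Z_i,Y_i^{(1)},\dots,Y_i^{(k)})$ are i.i.d. and independent of $J$.

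Suppose one stochastic kernel $\kappa$ on these types satisfies $\|\kappa-\kappa_0\|<\varepsilon$ for every $J$. Lemma 2 then gives an attack that is independent of $J$ given the types.

Give the learner all the types. Its posterior on $J$ is uniform on the set $\mathcal J$ of indices consistent with the training labels. At a node outside the training set, the labels indexed by $\mathcal J$ are i.i.d. given $Z$. Their expected empirical variance gives

$$\mathrm{Risk}\ge t\,(1-\mathbb E|\mathcal J|^{-1})-o(1).$$

Whp the training nodes are distinct. Then $|\mathcal J|-1$ is conditionally binomial with $k-1$ trials. Its success probability is the product of the $n$ posterior probabilities of the true training labels. This is almost surely positive, and its law does not depend on $k$ or $N$. Letting $k\to\infty$ gives $\liminf\mathrm{Risk}\ge t$.

The bound is uniform over learners, so a diagonal argument extends it to slowly growing $n$. It remains to construct $\kappa$.

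**Part 1.** Take $0<t<\min\{t_*,t_0\}$, which is affordable and below $1/2$. Put $u^{(l)}=Y^{(l)}-m_Z$ and

$$\kappa=\bar\kappa\prod_{l=1}^k\Big(1+\frac{\lambda\langle u^{(l)},u'^{(l)}\rangle}{\bar\kappa}\Big)=\sum_{S\subseteq[k]}f_S,\qquad f_S=\bar\kappa^{\,1-|S|}\prod_{l\in S}\lambda\langle u^{(l)},u'^{(l)}\rangle.$$

Each factor is bounded and nonnegative by Lemma 3. Averaging over the primed labels leaves $\bar\kappa$, so $\kappa$ is stochastic.

Let $\mathcal H_S$ consist of the functions of $Z$ and $(Y^{(l)})_{l\in S}$ that have conditional mean zero in each of these labels. These spaces are orthogonal, and $f_S$ is supported on $\mathcal H_S$. The kernel $\kappa_0-f_\emptyset-f_{\{J\}}$ is supported on $\mathcal H_\emptyset\oplus\mathcal H_{\{J\}}$ and has norm $|\lambda|\sqrt{t(1-t)}<\varepsilon$ by (5). Since $t\le\sqrt{t(1-t)}$, it suffices to prove $\|f_S\|\le|\lambda|t$ for $j=|S|\ge1$.

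We may restrict to nodes with $\Sigma_Z\ne0$, since $f_S$ vanishes elsewhere. These nodes are unmarked, so Assumption 3(b) applies to them. Define $\varphi=\bigoplus_{\ell\ge0}|\lambda|^{\ell/2}m_Z^{\otimes\ell}$. Then

$$|\varphi|^2=\frac1{1-|\lambda||m_Z|^2},\qquad \|\Sigma_Z\|\,|\varphi|^2\le\frac1{|\lambda|}.$$

The geometric series gives $1/\bar\kappa=\langle\varphi,W\varphi'\rangle$ for a diagonal sign operator $W$. Hence $f_S=\lambda^j\langle\Psi,\widetilde W\Psi'\rangle$ for another sign operator $\widetilde W$, where $\Psi=\big(\bigotimes_{l\in S}u^{(l)}\big)\otimes\varphi^{\otimes(j-1)}$. By conditional independence,

$$\mathbb E[\Psi\Psi^\top\mid Z]=\Sigma_Z^{\otimes j}\otimes(\varphi\varphi^\top)^{\otimes(j-1)}\preceq|\lambda|^{1-j}\,\Sigma_Z\otimes I.$$

Since $\mathbb E\Sigma_Z=tI$, we obtain $\|f_S\|\le|\lambda|^j\|\mathbb E\Psi\Psi^\top\|\le|\lambda|t$.

**Part 2.** Take $t=t_0$. Let $V=(Y^{(1)},\dots,Y^{(k)})$ have probability mass function $p_V$, and set

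$$\kappa=1-\frac\lambda2+\frac\lambda2\,\frac{\mathbf 1\{V=V'\}}{p_V(V)}.$$

This kernel is stochastic because $0<\lambda<1$. Let $\Pi_V$ project onto the centered functions of $V$, and let $\Pi_J$ project onto the span of the coordinates of $Y^{(J)}$. The range of $\Pi_J$ lies in that of $\Pi_V$. Thus $\kappa-\kappa_0=\frac\lambda2\Pi_V-\lambda\Pi_J$ has norm $\lambda/2<\varepsilon$ for every $J$. ∎
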